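\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\mathbf{a}}

\begin{document}

\title{Multi-agent Q-Learning of Channel Selection in\\ Large Cognitive Radio Systems: A Square-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Secondary users can try to avoid each other without negotiation by running independent Q-learning with Boltzmann exploration. We analyze this rule for $N$ users, $M$ channels, a constant step factor $\alpha$ and a temperature $\gamma$. Suppose that each user has boundedly many mutually non-interfering neighbors, and that the exogenous rewards, which may change in every slot, leave it a constant margin of spare spectrum. We prove that the long-run fraction of colliding users is $O\big((\alpha+\gamma^2/\alpha)\ln^2\frac{M}{\alpha\gamma}\big)$, independently of $N$. If the initial values are bounded away from zero, the bound holds after polynomially many slots. The scale $\gamma\approx\sqrt\alpha$ is sharp in the following sense. Take a fully interfering system with fixed load $N/M\in(0,1]$, unit rewards and unit initial values, and let $\alpha=M^{-b}$ and $\gamma=M^{-g}$ with $b>0$ and $0<g<1$. With high probability, the time needed to bring the collision fraction below a small constant is polynomial in $M$ if $b<2g$, and at least $\exp(cM^{b-2g})$ if $b>2g$. The upper bounds come from an exact time reversal identity for Boltzmann Q-learning, which holds in every game.
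\end{abstract}

\section{Introduction}
In a cognitive radio system, secondary users share the channels that primary users leave idle. When the idle spectrum changes quickly, there is little time to negotiate an allocation. Li \cite{Li09} proposed to replace negotiation by learning. Each user keeps one $Q$-value per channel, draws a channel from the Boltzmann distribution with temperature $\gamma$, and moves the value of that channel toward the received reward with step factor $\alpha$. Two questions decide whether the rule is useful beyond the two by two case studied there:
\begin{itemize}
\item Collision avoidance: do many users actually separate, even while the primary activity keeps changing?
\item Learning speed: for which $\alpha$ and $\gamma$ does this happen in a time that is polynomial in the size of the system?
\end{itemize}

The usual analysis lets the step factor vanish and studies an ordinary differential equation (ODE). The Lyapunov argument of \cite{Li09} needs every reward to be smaller than $2\gamma$. Rescaling does not remove this condition, since the dynamics depend on the ratios of the rewards to $\gamma$. The approach was carried to larger systems in \cite{Li10}. For general games, convergence is proved in \cite{CMS,Bravo} under a contraction condition, which for unit rewards requires a temperature of the order of the number of users. At such temperatures all choice probabilities are within a constant factor of uniform, so the users do not separate. A normalized update is treated in \cite{LC} for two-player zero-sum and partnership games.

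More is known for protocols designed for collision avoidance \cite{DBL,CF,CL}. For example, when there are enough channels, the protocol of \cite{CL} removes all collisions among $N$ users in $O(N\log N)$ slots by freezing successful users between synchronized resets. We know of no published polynomial bound for the unmodified rule of \cite{Li09} in large systems.

In this paper we study both questions for a constant step factor, which \cite{Li09} notes cannot vanish if the environment changes. There are three results.
\begin{itemize}
\item If neighborhoods in the interference graph have bounded independence number and every user has a constant margin of spare spectrum, the long-run collision rate is at most $\alpha+\gamma^2/\alpha$, up to logarithmic factors that do not involve $N$ (Proposition \ref{prop:main}). Rewards may be user-specific and time-varying, and a user senses only the channel that it selects.
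\item Fully interfering systems, even at full load, reach a small collision fraction in polynomial time when this quantity is small and the mean rewards and initial values are bounded away from zero (Proposition \ref{prop:fast}). In the symmetric system, smaller steps can leave the users at the throughput of slotted ALOHA for a time exponential in $\gamma^2/\alpha$ (Proposition \ref{prop:trap}). For that system and $1/M\ll\gamma\ll1$, this locates the transition at $\gamma\approx\sqrt\alpha$ on the scale of powers of $M$ (Proposition \ref{prop:threshold}).
\item In any fixed game, under the same smallness condition, a learner can keep randomizing only if its prediction errors are small (Proposition \ref{prop:games}).
\end{itemize}
The favorable range includes $\gamma^2\ll\alpha\ll\gamma$. There one update barely changes the choice probabilities, and the ODE can have a stable stationary point with a constant collision rate. The users escape from that point because of sampling noise.

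Effects of noise on learning in games have been studied before. Noise-driven cycles and escape times appear in \cite{Galla,RSDG}. Closest in spirit is \cite{CLM}, which shows that regularized learning with added Brownian noise approaches pure strategies infinitely often. Volume preservation was used to exclude stable mixed equilibria of no-regret dynamics in \cite{Flokas}, and entropy regularization is known to add a constant volume contraction to such flows (see, e.g., \cite{Geng}). Our identity is a counterpart for the random iteration itself. Its reference measure resembles the stationary profiles of self-repelling walks \cite{Toth}, and we use it in the manner of fluctuation relations \cite{Crooks}.

Sections \ref{sec:model} and \ref{sec:Q} describe the system and the learning rule. Section \ref{sec:intuition} gives the intuition. The collision bound is proved in Section \ref{sec:proof} and the learning speed is analyzed in Section \ref{sec:speed}. Section \ref{sec:conclusion} concludes.

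\section{System Model}\label{sec:model}
There are $N\ge2$ secondary users and $M\ge2$ channels. In slot $t=0,1,\ldots$, user $i$ selects a channel $a_i(t)$. We make the following assumptions.
\begin{itemize}
\item The users are the vertices of an undirected interference graph, and user $i$ has $d_i<M$ neighbors. A user \emph{collides} if a neighbor selects the same channel.
\item No user has more than $\iota\ge1$ pairwise non-adjacent neighbors. One can take $\iota=1$ for the complete graph, which is the setting of \cite{Li09}, and $\iota=5$ for unit disk graphs.
\item The reward $r_i(t)$ is $0$ after a collision, and otherwise equals $X_{ij}(t)\in[0,1]$, where $j=a_i(t)$. The presence of a primary user is modeled by $X_{ij}(t)=0$.
\item The matrices $X(0),X(1),\ldots$ are independent of each other and of the users' randomization. Their laws are arbitrary and may depend on $t$, so every deterministic sequence is allowed. We write $R_{ij}(t)=\E X_{ij}(t)$.
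\item Each user observes only its own rewards.
\end{itemize}

We say that the system has \emph{margin} $\kappa\in(0,1]$ if
\begin{equation}\label{eq:margin}
\frac1M\sum_{j\notin\mathcal B}R_{ij}(t)\ge\kappa
\end{equation}
for all $i$, all $t$ and all sets $\mathcal B$ of at most $d_i$ channels. For example, if $R_{ij}(t)\ge R>0$ and $d_i\le\rho M$ with $\rho<1$, the margin is $(1-\rho)R$. An arbitrary pattern of primary activity also gives margin $\kappa$ if it always leaves user $i$ at least $d_i+\kappa M$ channels of unit reward.

Throughout, $C$ and $c$ are positive absolute constants whose values may change.

\section{Game and $Q$-learning}\label{sec:Q}
\subsection{Exploration and Updating}
Fix $\alpha,\gamma\in(0,\frac12]$ and initial values $Q(0)\in[0,1]^{NM}$. Independently of the others, user $i$ selects channel $j$ with probability
\begin{equation}
x_{ij}=\frac{e^{Q_{ij}/\gamma}}{Z_i},\qquad Z_i=\sum_{l=1}^M e^{Q_{il}/\gamma}.
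\end{equation}
The joint action $\ba$ thus has probability $\pi(\ba|Q)=\prod_i x_{ia_i}$. Only the selected entry is updated:
\begin{equation}\label{eq:update}
Q_{ij}(t+1)=Q_{ij}(t)+\alpha\big(r_i(t)-Q_{ij}(t)\big)I(a_i(t)=j).
\end{equation}
All values stay in $[0,1]$. We abbreviate
\[
\beta=\frac\alpha\gamma,\qquad \alpha'=-\ln(1-\alpha)\in[\alpha,2\alpha],\qquad L=3\ln\frac{M}{\alpha\gamma}.
\]
The symbol $\E_t$ denotes expectation given everything before slot $t$, and $\Delta$ denotes the increment in slot $t$.

\subsection{Game of Channel Selection}
The conditional expected reward of channel $j$ to user $i$ is
\[
u_{ij}(t)=R_{ij}(t)\prod_{k\sim i}\big(1-x_{kj}(t)\big),
\]
where the product is over the neighbors of $i$. They occupy at most $d_i$ channels, so margin $\kappa$ implies
\begin{equation}\label{eq:secure}
\frac1M\sum_j u_{ij}(t)\ge\kappa\qquad\text{for all }i.
\end{equation}

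Let $p_t$ be the expectation under $\E_t$ of the fraction of users that collide in slot $t$. The \emph{collision rate} and the \emph{learning delay} are
\[
\bar p_T=\frac1T\sum_{t<T}\E p_t,\qquad \tau_\varepsilon=\min\{t:p_t\le\varepsilon\}.
\]

The \emph{symmetric system} has the complete graph, $X_{ij}(t)=1$ and $Q_{ij}(0)=1$. Its load is $\rho=N/M\le1$ and its throughput per user is $1-\bar p_T$. Uniform random selection, i.e.\ slotted ALOHA, gives throughput
\[
s=(1-1/M)^{N-1}.
\]

\section{Intuition on Convergence}\label{sec:intuition}
This section is informal and is not used in the proofs. The ODE of (\ref{eq:update}) is $\dot Q_{ij}=x_{ij}(u_{ij}-Q_{ij})$. In the symmetric system, the ALOHA point $Q_{ij}=s$ is stationary. The largest eigenvalue of the linearization there is $\frac1M\big(\frac{s}{(M-1)\gamma}-1\big)$, so the point is stable as soon as $\gamma>s/(M-1)$.

In the actual iteration at constant load, each value fluctuates around $s$ by about $\sqrt\alpha$, while the Boltzmann rule resolves differences of size $\gamma$. This suggests two regions.
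\begin{itemize}
\item Region I, $\sqrt\alpha\ll\gamma$. The fluctuations hardly affect the choices, and the ODE is accurate.
\item Region II, $\sqrt\alpha\gg\gamma$. A user abandons a channel after a run of bad luck, and the low value is then frozen. Eventually one channel is far ahead of the rest, and the user stays on it. This freezing is familiar from \cite{SV,DM}.
\end{itemize}

The difficulty in Region II is that the rewards of a user are produced by the other learners, who might conceivably steer it back toward mixing. We bound this effect by counting volume. In one slot, the learning rule contracts a certain volume by the factor $1-\alpha$ per user, whatever the game. Confining a value that makes random steps of size $\alpha$ to a window of width $\gamma$ requires contraction at a rate of about $\alpha^2/\gamma^2$. Hence only a fraction of about $\gamma^2/\alpha$ of the users can keep mixing and colliding.

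\section{Time Reversal Based Convergence}\label{sec:proof}
We first establish the volume identity, then bound the collision rate, and finally consider general games.

\subsection{Time Reversal}
Fix a horizon $T\ge1$ and put $\delta=\gamma/(2NT)$. For each $(i,j)$ take an interval of length $\delta$ that has $Q_{ij}(0)$ as its lower endpoint if $Q_{ij}(0)\le3/4$, and as its upper endpoint otherwise. The \emph{smoothed process} $\tilde Q$ follows the same learning rule from an independent uniform point of the product of these intervals. Note that $Q_{ij}(0)/2\le\tilde Q_{ij}(0)\le1$. A \emph{history} is a sequence $(X(t),\ba(t))_{t<T}$.

\begin{lemma}\label{lem:smooth}
Along any common history, $|Q_{ij}(t)-\tilde Q_{ij}(t)|\le\delta$ and $\pi(\ba|Q(t))\le e^{1/T}\pi(\ba|\tilde Q(t))$ for all $\ba$. Consequently, the expectation of a nonnegative function of the history is at most $e$ times its expectation under the smoothed process.
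\end{lemma}
\begin{IEEEproof}
Along a common history the rewards coincide, so (\ref{eq:update}) never increases the difference between corresponding entries. Each $x_{ij}$ therefore changes by a factor of at most $e^{2\delta/\gamma}=e^{1/(NT)}$. Multiply over users and slots.
\end{IEEEproof}

In the next lemma, each action is paired with the values \emph{after} the update. The lemma says that, at a cost of $N\alpha'$ per slot and a boundary term, we may treat the action as if it had been drawn from those later values.

\begin{lemma}\label{lem:reverse}
Let $W(\ba,Q)$ be bounded and measurable, with $\sum_\ba\pi(\ba|Q)e^{W(\ba,Q)}\le1$ for all $Q\in[0,1]^{NM}$. For the smoothed process and any random time $n\le T$,
\begin{equation}\label{eq:reverse}
\E\sum_{t<n}W\big(\ba(t),\tilde Q(t+1)\big)\le\Lambda:=NT\alpha'+\frac{NM}\gamma+NM\ln\frac1\delta+\ln(T+1).
\end{equation}
\end{lemma}
\begin{IEEEproof}
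Condition on all reward matrices. Given the joint action $\ba$ in slot $t$, the update is an injective affine map $F_{t,\ba}$ of $[0,1]^{NM}$ into itself. It changes only the entries $(i,a_i)$ and has Jacobian $(1-\alpha)^N$. Define
\[
m(Q)=\prod_i\Big(Z_i\,e^{-\sum_jQ_{ij}/\gamma}\Big).
\]
Then
\begin{equation}\label{eq:identity}
\pi(\ba|Q)\,m(Q)=\exp\Big(-\frac1\gamma\sum_i\sum_{j\ne a_i}Q_{ij}\Big).
\end{equation}
The right side does not involve the updated entries, so it is unchanged by $F_{t,\ba}$. Summing (\ref{eq:identity}) over $\ba$ also gives $M^Ne^{-NM/\gamma}\le m\le M^N$.

Let $\Sigma_t=\sum_{t'<t}W(\ba(t'),\tilde Q(t'+1))$ and define the measure $\nu_t(\cdot)=\E[e^{\Sigma_t};\tilde Q(t)\in\cdot\,]$. Suppose that $\nu_t$ has a density bounded by $Am$. For any $f\ge0$, the substitution $Q'=F_{t,\ba}Q$ gives
\begin{align*}
\int f\,d\nu_{t+1}
&\le A\sum_\ba\int f(F_{t,\ba}Q)\,e^{W(\ba,F_{t,\ba}Q)}\pi(\ba|Q)m(Q)\,dQ\\
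&\le Ae^{N\alpha'}\int f(Q')m(Q')\sum_\ba\pi(\ba|Q')e^{W(\ba,Q')}\,dQ'
\le Ae^{N\alpha'}\int fm\,dQ',
\end{align*}
where all integrals are over the unit cube. At $t=0$ we can take $A=\delta^{-NM}M^{-N}e^{NM/\gamma}$. By induction and $\int m\le M^N$,
\[
\E e^{\Sigma_t}\le e^{Nt\alpha'}\delta^{-NM}e^{NM/\gamma}.
\]
Hence $\E e^{\Sigma_n}\le\sum_{t=0}^T\E e^{\Sigma_t}\le e^\Lambda$, and Jensen's inequality finishes the proof.
\end{IEEEproof}

Neither proof used the form of the rewards. Both lemmas hold in any game with payoffs in $[0,1]$.

\subsection{Collision Rate}
Define
\[
\Psi_T(\kappa)=\frac{\iota^2L^2}{\kappa^2}\Big(\alpha+\frac{\gamma^2}\alpha\Big)(1+\chi_T),\qquad
\chi_T=\frac{M\big(\gamma^{-1}+\ln(NT)\big)}{\alpha T}.
\]
The following is the main result.

\begin{proposition}\label{prop:main}
Let $\kappa\in(0,1]$.
\begin{enumerate}
\item If the system has margin $\kappa$ and all $Q_{ij}(0)\ge\kappa$, then $\bar p_T\le C\Psi_T(\kappa)$ for every $T\ge1$.
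\item If the system has margin $\kappa$, then for all initial values
\[
\limsup_{T\to\infty}\bar p_T\le C\,\frac{\iota^2L^2}{\kappa^2}\Big(\alpha+\frac{\gamma^2}\alpha\Big).
\]
\item If all $Q_{ij}(0)\ge\kappa$ and $\tau$ is a stopping time such that (\ref{eq:secure}) holds for $t<\tau$, then for every $T\ge1$
\[
\frac1T\,\E\sum_{t<\min(T,\tau)}p_t\le C\Psi_T(\kappa).
\]
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
Part 1 is the case $\tau=\infty$ of part 3. We prove part 3 and obtain part 2 at the end. Let $n=\min(T,\tau)$, and let $K$ be the number of pairs $(i,t)$ with $t<n$ such that $i$ collides in slot $t$. We must bound $\E K/(NT)$.

Both $n$ and $K$ are functions of the history, and we keep them as such. By Lemma \ref{lem:smooth} it suffices to bound $\E K$ for the smoothed process. Passing to it reduces each $u_{ij}(t)$ by a factor of at most $e$, and each initial value by a factor of at most $2$. We therefore replace $\kappa$ by $\kappa/3$ and drop the tildes. All values are now positive almost surely. Put
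\[
q=\frac{\kappa\gamma}{4\max(\alpha,\gamma)},\qquad
w=\frac{4\gamma L}q=\frac{16L\max(\alpha,\gamma)}\kappa .
\]
It is enough to prove
\begin{equation}\label{eq:goal}
\frac{\E K}{NT}\le C\iota^2\,\frac{w^2}\alpha(1+\chi_T).
\end{equation}
This is trivial if $w>1$. Assume $w\le1$, so that $q\ge4\gamma L$. Note also that $2\alpha'\le w$.

\emph{Step 1: three kinds of transmissions.} Define the \emph{lead} of channel $j$ for user $i$ by
\[
\zeta_{ij}=\ln\frac{Q_{ij}}{B_{ij}+\gamma L},\qquad B_{ij}=\gamma\ln\sum_{l\ne j}e^{Q_{il}/\gamma}.
\]
Since $B_{ij}\ge\max_{l\ne j}Q_{il}\ge0$, we have $\zeta_{ij}\le L$. The lead has four further properties.
\begin{itemize}
\item[(a)] If $i$ collides on $j$, then $\zeta_{ij}$ decreases by exactly $\alpha'$.
\item[(b)] If $i$ does not select $j$, then $\zeta_{ij}$ increases by at most $\alpha'$. Indeed, each $Q_{il}$ with $l\ne j$ falls by at most $\alpha B_{ij}$, and hence so does $B_{ij}$.
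\item[(c)] If $\zeta_{ij}>0$, then $1-x_{ij}\le e^{(B_{ij}-Q_{ij})/\gamma}\le e^{-L}$. In particular, a user has at most one positive lead.
\item[(d)] If $\max_lQ_{il}>q$ and $x_{ij}\ge e^{-L}$, then $\zeta_{ij}\ge-w$. Indeed, $Q_{ij}\ge\gamma\ln Z_i-\gamma L\ge q/2$, and so $B_{ij}+\gamma L\le Q_{ij}+2\gamma L\le(1+w)Q_{ij}$.
\end{itemize}
Call a transmission \emph{stray}, \emph{hesitant} or \emph{firm} according as the lead of the selected channel, before the update, is below $-w$, in $[-w,w]$, or above $w$. Among the transmissions before time $n$, let $S$ count the stray ones, let $H$ count the hesitant ones that collide, and let $F$ count the firm ones that collide with another firm one.

Every remaining colliding transmission is firm. Charge it to a stray or hesitant transmission with which it collides. Users charged to the same transmission are pairwise non-adjacent, since otherwise they would be counted in $F$. Thus
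\begin{equation}\label{eq:split}
K\le(1+\iota)(S+H)+F.
\end{equation}

\emph{Step 2: stray transmissions.} Fix $i$, and let $Q^*=\max_jQ_{ij}$ and $Y=\frac1M\sum_je^{-Q_{ij}/\gamma}$. Since $x_{ij}e^{-Q_{ij}/\gamma}=1/Z_i$,
\[
\E_t\Delta Y=\frac1{MZ_i}\sum_j\Big(e^{\beta Q_{ij}}\,\E_t\big[e^{-\beta r_i}\mid a_i=j\big]-1\Big).
\]
For $r\in[0,1]$ we have $e^{-\beta r}\le1-(1-e^{-\beta})r$. Moreover $(1-e^{-\beta})\kappa\ge\frac\kappa2\min(\beta,1)=2\beta q$. For $t<n$, (\ref{eq:secure}) therefore gives
\[
\E_t\Delta Y\le\frac{e^{\beta(Q^*-2q)}-1}{Z_i}.
\]
Now use $e^{Q^*/\gamma}\le Z_i\le Me^{Q^*/\gamma}$ and $\beta\le1/\gamma$. The right side is always at most $e^{-2q/\gamma}$. If $Q^*\le q$, it is at most $-(\alpha/M)e^{-q/\gamma}$, because $1-e^{-\beta q}\ge\beta q/2\ge\alpha$. Since $Y\ge0$, summing over $t<n$ yields
\begin{equation}\label{eq:poor}
\E\,\#\{t<n:Q^*(t)\le q\}\le\frac M\alpha e^{q/\gamma}\big(\E Y(0)+Te^{-2q/\gamma}\big).
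\end{equation}
The initial values are at least $\kappa\ge2q$, so $Y(0)\le e^{-2q/\gamma}$. The right side of (\ref{eq:poor}) is then at most $2TMe^{-L}/\alpha\le T\alpha$.

By (d), every other stray transmission selects a channel of probability less than $e^{-L}$. This has probability at most $Me^{-L}\le\alpha$ per user and slot. Hence
\begin{equation}\label{eq:S}
\E S\le2NT\alpha.
\end{equation}

\emph{Step 3: collisions of firm transmissions.} Say that a user \emph{deviates} if it has a positive lead on one channel and selects another. By (c), this has conditional probability at most $e^{-L}$. For an edge $\{i,k\}$ let
\[
\Phi=\max_j\big(\min(\zeta_{ij},\zeta_{kj})-\alpha'\big)_+\in[0,L].
\]
Consider a slot in which neither $i$ nor $k$ deviates, and fix $j$. If both leads on $j$ are positive, both users select $j$ and both leads fall by $\alpha'$. Otherwise, say $\zeta_{ij}\le0$, and suppose that both leads exceed $\alpha'$ after the slot. By (a) and (b), user $i$ selected $j$ without collision, so $k$ did not select $j$. By (b), the lead $\zeta_{kj}$ was positive before the slot. Thus $k$ deviated, a contradiction.

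It follows that $\Phi$ can increase only when $i$ or $k$ deviates. If both transmit firmly on the same channel, $\Phi$ falls by $\alpha'$, because $w\ge2\alpha'$. The expected number of such slots is therefore at most $L(1+2Te^{-L})/\alpha'$. There are at most $NM/2$ edges, and $L\le3M/(\alpha\gamma)$ implies $MLe^{-L}\le\alpha^2$. We obtain
\begin{equation}\label{eq:F}
\E F\le\frac{NML}\alpha+2NT\alpha.
\end{equation}

\emph{Step 4: hesitant collisions.} Let $\varphi(\zeta)=\min\{1,(w-\zeta)_+/(3w)\}$ and $\theta=\alpha/(3w)\le1$. Define
\[
G(\ba,Q)=\sum_i\varphi\big(\zeta_{ia_i}(Q)\big)I(i\text{ collides in }\ba),\qquad
\bar G(Q)=\sum_\ba\pi(\ba|Q)G(\ba,Q).
\]
Firm transmissions contribute nothing, so $\Gamma:=\sum_{t<n}G(\ba(t),Q(t))\le S+H$. By (a), the update does not decrease the term of any colliding user, and it increases the term of a hesitant colliding user by $\alpha'/(3w)\ge\theta$. Hence
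\begin{equation}\label{eq:gain}
\sum_{t<n}G\big(\ba(t),Q(t+1)\big)\ge\Gamma+\theta H.
\end{equation}

We use the inequality for weakly self-bounding functions \cite{Maurer,BLM}. Let $G\ge0$ be a function of independent variables, and let $G_k\le G$ not depend on the $k$-th variable. If $\sum_k(G-G_k)^2\le AG$, then
\[
\ln\E e^{\lambda G}\le\frac{\lambda\E G}{1-A\lambda/2},\qquad0\le\lambda<2/A.
\]
Fix $Q$ and let $G_k$ be the value of $G$ when user $k$ is deleted from the graph. The difference $G-G_k$ consists of the term of $k$ and the terms of the users that collide only with $k$. The latter are pairwise non-adjacent neighbors of $k$, so $0\le G-G_k\le1+\iota$. Each term of $G$ occurs in at most two of the differences, so $\sum_k(G-G_k)\le2G$. We may thus take $A=4\iota$. With $\lambda=\theta/(8\iota)$, the function
\[
W=\lambda\big(G-(1+\theta/2)\bar G\big)
\]
satisfies the hypothesis of Lemma \ref{lem:reverse}.

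Since $n$ is a stopping time and $0\le\bar G\le N$, we have $\E\sum_{t<n}\bar G(Q(t+1))\le\E\Gamma+N$. Lemma \ref{lem:reverse} and (\ref{eq:gain}) now give
\[
\E\Gamma+\theta\,\E H\le\Big(1+\frac\theta2\Big)(\E\Gamma+N)+\frac{8\iota\Lambda}\theta .
\]
Using $\Gamma\le S+H$ and $N\le\Lambda$, we conclude that
\begin{equation}\label{eq:H}
\E H\le\E S+\frac{20\iota\Lambda}{\theta^2}.
\end{equation}

\emph{Step 5: conclusion.} We have $\Lambda\le CNT\alpha(1+\chi_T)$ and $\theta^{-2}=9w^2/\alpha^2$. Also $\alpha\le w^2/\alpha$ and $ML/(\alpha T)\le\gamma L\chi_T\le(w^2/\alpha)\chi_T$. Substituting (\ref{eq:S}), (\ref{eq:F}) and (\ref{eq:H}) into (\ref{eq:split}) proves (\ref{eq:goal}).

The lower bound on the initial values was used only for $Y(0)$ in (\ref{eq:poor}). In general $Y(0)\le1$, which adds to (\ref{eq:S}) a term independent of $T$. Taking $\tau=\infty$ and letting $T\to\infty$ proves part 2.
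\end{IEEEproof}

\subsection{General Games}
The tendency to stop randomizing is not special to channel selection.

\begin{proposition}\label{prop:games}
Let $N$ players with $M$ actions each use (\ref{eq:update}) in a game with fixed payoffs $r_i(\ba)\in[0,1]$. For all initial values and every player $i$,
\[
\limsup_{T\to\infty}\frac1T\sum_{t<T}\E\Big[\big(1-x_{ia_i(t)}(t)\big)\big(r_i(t)-Q_{ia_i(t)}(t)\big)^2\Big]
\le C\sqrt N\Big(\sqrt\alpha+\frac{\gamma L}{\sqrt\alpha}\Big).
\]
\end{proposition}
\begin{IEEEproof}
Along a common history, smoothing changes each summand by $O(1/T)$. By Lemma \ref{lem:smooth} we may therefore work with the smoothed process. Put $\xi=r_i(\ba)-Q_{ia_i}$, $z=Q_{ia_i}-B_{ia_i}$ and $w'=\gamma L+\alpha$. Let $\psi(z)$ be $z/w'$ truncated to $[-1,1]$, let $G(\ba,Q)=\xi\psi(z)$, and define $\bar G$ as before. Then
\[
G(\ba(t),Q(t+1))-G(\ba(t),Q(t))=(1-\alpha)\xi\psi(z+\alpha\xi)-\xi\psi(z)\ge\frac\alpha{w'}\xi^2I(|z|\le\gamma L)-\alpha .
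\]
By Hoeffding's lemma, $W=\lambda(G-\bar G)-\lambda^2/2$ is admissible in Lemma \ref{lem:reverse} for every $\lambda>0$. The expected sum of the left side over $t<T$ is thus at most $T\lambda/2+\Lambda/\lambda+2$. Take $\lambda=\sqrt{N\alpha}$ and note that $\Lambda/T\to N\alpha'$. The long-run average of $\E[\xi^2I(|z|\le\gamma L)]$ is then at most $Cw'\sqrt{N/\alpha}$. Finally, $z>\gamma L$ implies $1-x_{ia_i}\le e^{-L}$, and $z<-\gamma L$ has probability at most $Me^{-L}\le\alpha$.
\end{IEEEproof}

In matching pennies with payoffs $0$ and $1$, the conditional expectation of the summand is at least $2x_{11}x_{12}x_{21}x_{22}$, which equals $1/8$ at the unique equilibrium. When the bound is small, the learners therefore spend little time near that equilibrium.

\section{Learning Speed}\label{sec:speed}
In this section the interference graph is complete and $N\le M$.

\subsection{Fast Learning}
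At full load the margin is at most $1/M$. However, as long as many users collide, many channels are unused, and this can replace the margin.

\begin{proposition}\label{prop:fast}
Suppose that $R_{ij}(t)\ge R>0$ and $Q_{ij}(0)\ge R$ for all $i,j,t$. For every $\varepsilon\in(0,1)$,
\[
P\Big(\tau_\varepsilon\ge\frac M{\alpha\gamma}\Big)\le\frac{CL^2}{R^2\varepsilon^3}\Big(\alpha+\frac{\gamma^2}\alpha\Big).
\]
\end{proposition}
\begin{IEEEproof}
We may assume $\gamma L\le1$, since otherwise the bound is trivial. If $k$ users collide in a slot, at least $M-N+k/2\ge Mk/(2N)$ channels are selected by nobody. Thus $\frac1M\sum_ju_{ij}(t)\ge Rp_t/2$, and (\ref{eq:secure}) holds with $\kappa=R\varepsilon/2$ for $t<\tau_\varepsilon$.

Let $T=\lceil M/(\alpha\gamma)\rceil$. Then $\ln(NT)\le L$, so $\chi_T\le2$. Part 3 of Proposition \ref{prop:main}, with $\iota=1$, gives $\varepsilon P(\tau_\varepsilon\ge T)\le C\Psi_T(R\varepsilon/2)$, which is the claim.
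\end{IEEEproof}

\subsection{Trapping at the ALOHA Point}
\begin{proposition}\label{prop:trap}
Consider the symmetric system with load $\rho$, and suppose that $C/N\le\gamma\le\rho$. For every $T\ge1$, with probability at least
\[
1-4M^2T\exp\Big(-\frac{c\gamma^2}{\alpha\rho}\Big),
\]
we have $|u_{ij}(t)-s|\le\gamma/10$ and $p_t\ge\rho/2$ for all $i,j$ and all $t\le T$.
\end{proposition}
\begin{IEEEproof}
Let $\eta$ be a small absolute constant and put $\omega=\eta^2\gamma$. The constants in $O(\cdot)$ below do not depend on $\eta$. We take $C=\eta^{-2}$, so that $1/M\le1/N\le\omega$. We may assume $\beta\rho\le\omega$, since otherwise the claim is trivial for small $c$. Then $\beta\le\eta^2$. Note that $s\ge1/e$ and $1-s\le\rho$.

\emph{Step 1: coordinates.} Let $D_t=(1-s)(1-\alpha/M)^t$ and $h_t=D_t+\gamma\le2\rho$. Define
\[
v_{ij}=Mx_{ij}-1,\qquad y_j=\frac1M\sum_iv_{ij},\qquad f_i=\gamma\ln\frac{Z_i}M-s-D_t .
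\]
These variables vanish at $t=0$, and $\sum_jv_{ij}=\sum_jy_j=0$. Call time $t$ \emph{good} if, for all $i,j$,
\begin{equation}\label{eq:good}
|v_{ij}|\le\eta\sqrt{\gamma/h_t},\qquad|y_j|\le\eta^{3/2}\gamma,\qquad|f_i|\le\eta\gamma .
\end{equation}
At a good time, $h_tv_{ij}^2$, $|v_{ij}y_j|$ and $|v_{ij}f_i|$ are at most $\omega$, and
\begin{align*}
u_{ij}&=s\prod_{k\ne i}\Big(1-\frac{v_{kj}}{M-1}\Big)=s\,e^{-y_j+O(1/M)}=s-sy_j+O(\omega),\\
Q_{ij}&=s+D_t+f_i+\gamma\ln(1+v_{ij})=s+D_t+f_i+\gamma v_{ij}+O(\omega).
\end{align*}
For small $\eta$ this gives $|u_{ij}-s|\le\gamma/10\le\rho/10$. Since $N\ge\eta^{-2}$, we also have $1-s\ge(1-1/e)(N-1)/M\ge0.6\rho$, and hence $p_t\ge\rho/2$. It remains to bound the probability that some $t\le T$ is not good.

\emph{Step 2: drifts at a good time.} Put $\bar\xi_{ij}=u_{ij}-Q_{ij}$. The two expansions give
\begin{align}
(1+v_{ij})\bar\xi_{ij}&=-D_t-f_i-sy_j-h_tv_{ij}+O(\omega),\label{eq:e1}\\
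\frac1M\sum_l(1+v_{il})^2\bar\xi_{il}&=-D_t-f_i+O(\omega).\label{eq:e2}
\end{align}
Suppose that $i$ selects $l$, and let $\xi=r_i-Q_{il}$. Given this choice, $\xi$ has mean $\bar\xi_{il}$ and second moment at most $(1-u_{il})+(1-Q_{il})=O(\rho)$. The update multiplies $Z_i$ by $1+x_{il}(e^{\beta\xi}-1)$. Therefore
\begin{align}
\Delta v_{ij}&=\beta(1+v_{ij})\big(I(l=j)-x_{il}\big)\big(\xi+O(\beta\xi^2)\big),\label{eq:dv}\\
\Delta f_i&=\alpha x_{il}\big(\xi+O(\beta\xi^2)\big)+\alpha D_t/M.\label{eq:df}
\end{align}
Taking expectations and using (\ref{eq:e1}), (\ref{eq:e2}) and $\beta\rho\le\omega$, we get
\begin{align*}
\E_t\Delta v_{ij}&=\tfrac\beta M\big(-h_tv_{ij}-sy_j+O(\omega)\big),\\
\E_t\Delta y_j&=\tfrac\beta M\big(-(h_t+s\rho)y_j+O(\rho\omega)\big),\\
\E_t\Delta f_i&=\tfrac\alpha M\big(-f_i+O(\omega)\big).
\end{align*}
Let $U$ be any of these variables and let $\vartheta_t$ be its bound in (\ref{eq:good}), which is nondecreasing in $t$. For small $\eta$,
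\begin{equation}\label{eq:drift}
|\E_t\Delta U+k_tU|\le k_t\vartheta_t/2,
\end{equation}
where the deterministic rates $k_t\in(0,1)$ are listed below. For $U=v_{ij}$ this uses $\gamma/h_t\le\sqrt{\gamma/h_t}$.
\[
\begin{array}{c|cccc}
U&k_t&\vartheta_t&J&V\\\hline
v_{ij}&\beta h_t/M&\eta\sqrt{\gamma/h_t}&\beta&\beta^2\rho/M\\
y_j&\beta(h_t+s\rho)/M&\eta^{3/2}\gamma&\beta/M&\beta^2\rho/M^2\\
f_i&\alpha/M&\eta\gamma&\alpha/M&\alpha^2/M^2
\end{array}
\]

\emph{Step 3: noise at a good time.} With $J$ and $V$ as in the table, there is an absolute constant $C_1$ such that
\begin{equation}\label{eq:noise}
\E_t\big[(\Delta U)^2e^{|\Delta U|/(C_1J)}\big]\le C_1V.
\end{equation}
For $v_{ij}$ and $f_i$ this follows directly from (\ref{eq:dv}) and (\ref{eq:df}), since $x_{il}\le2/M$. For $y_j$, (\ref{eq:dv}) gives $|\Delta y_j|=O(\beta/M)(n_j+\rho)$, where $n_j$ is the number of users that select $j$. We have $\E_te^{3n_j}\le e^{2\rho(e^3-1)}=1+O(\rho)$, and so $\E_t[(n_j+\rho)^2e^{n_j+\rho}]=O(\rho)$, as required.

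In each row of the table, both $k_t\vartheta_t^2/V$ and $\vartheta_t/J$ are at least $\omega/(\beta\rho)$. The first row uses $h_t\le2\rho$, and the second uses $\eta\gamma N\ge1/\eta\ge e$. Put $A=\omega/(C_1\beta\rho)$. From (\ref{eq:noise}) and $e^z\le1+z+z^2e^{|z|}$ we obtain
\begin{equation}\label{eq:mgf}
\ln\E_te^{\lambda(\Delta U-\E_t\Delta U)}\le\lambda^2k_t\vartheta_t^2/A\qquad\text{for }|\lambda|\le A/\vartheta_t .
\end{equation}

\emph{Step 4: exit probability.} Let $\epsilon_r=\Delta U-\E_r\Delta U$ in each slot $r$ before the first time that is not good, and let $\epsilon_r=0$ from then on. Fix $t$ and let $\sigma_r=\prod_{r<r'<t}(1-k_{r'})$, so that $\sum_{r<t}\sigma_rk_r\le1$. Suppose that $t$ is the first time that is not good and that $U$ violates its bound. Iterating (\ref{eq:drift}) from $U(0)=0$ shows that $|\sum_{r<t}\sigma_r\epsilon_r|>\vartheta_t/2$.

By (\ref{eq:mgf}), the logarithmic moment generating function of this sum at $\lambda=\pm A/(4\vartheta_t)$ is at most $A/16$. By Chernoff's bound, the event has probability at most $2e^{-A/16}$. There are at most $2M^2$ variables and $T$ choices of $t$, and $A=\eta^2\gamma^2/(C_1\alpha\rho)$. The union bound completes the proof.
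\end{IEEEproof}

\subsection{The Threshold}
\begin{proposition}\label{prop:threshold}
Fix $\rho_0\in(0,1]$, $\varepsilon\in(0,\rho_0/2)$, $b>0$ and $g\in(0,1)$. Consider the symmetric system with $N=\lceil\rho_0M\rceil$, $\alpha=M^{-b}$ and $\gamma=M^{-g}$, and let $M\to\infty$.
\begin{enumerate}
\item If $b<2g$, then $\tau_\varepsilon<M^{1+b+g}$ with probability tending to $1$. If moreover $\rho_0<1$, then $\bar p_T\to0$ uniformly over $T\ge M^{1+b+g}$.
\item If $b>2g$, then $\tau_\varepsilon>\exp(cM^{b-2g})$ with probability tending to $1$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
If $b<2g$, then $L^2(\alpha+\gamma^2/\alpha)\to0$, and Proposition \ref{prop:fast} applies with $R=1$. For $\rho_0<1$ the system has margin $1-\rho_0$, and $\chi_T$ is uniformly bounded for $T\ge M^{1+b+g}$, so Proposition \ref{prop:main} gives the second claim. If $b>2g$, the hypotheses of Proposition \ref{prop:trap} hold for large $M$, and $\gamma^2/(\alpha\rho)\ge M^{b-2g}$. Apply it with $T=\lceil\exp(cM^{b-2g}/2)\rceil$ and rename the constant.
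\end{IEEEproof}

The term $\gamma^2/\alpha$ in Proposition \ref{prop:main} also has the right order over polynomial horizons. Let $g<b<2g\le1$, and take the symmetric system with $N=\lceil M\gamma^2/(\alpha\ln^2M)\rceil$. For large $M$ it has margin $1/2$ and satisfies the hypotheses of Proposition \ref{prop:trap}, with $\gamma^2/(\alpha\rho)\ge\frac12\ln^2M$. Hence, for every horizon $T\ge M/(\alpha\gamma)$ that is polynomial in $M$,
\[
\frac{c}{\ln^2M}\cdot\frac{\gamma^2}\alpha\;\le\;\bar p_T\;\le\;C\ln^2M\cdot\frac{\gamma^2}\alpha .
\]

\section{Conclusions}\label{sec:conclusion}
With a constant margin of spare spectrum and a bounded local independence number, independent Boltzmann Q-learning keeps the long-run collision rate below $\alpha+\gamma^2/\alpha$, up to logarithmic factors, in networks of any size and under changing primary activity. In the symmetric system with $1/M\ll\gamma\ll1$, the learning delay changes from polynomial to superpolynomial at $\gamma\approx\sqrt\alpha$. Reducing the step factor at a fixed temperature can thus prevent the users from separating within any practical time.

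Our bounds concern the fraction of colliding users. They do not assert that the allocation maximizes the total reward or is a Nash equilibrium. The exact logarithmic factor in the threshold, and the learning delay from zero initial values, are not determined here.

\begin{thebibliography}{99}
\bibitem{Li09} H. Li, ``Multi-agent Q-learning of channel selection in multi-user cognitive radio systems: A two by two case,'' arXiv:0903.5282, 2009.
\bibitem{Li10} H. Li, ``Multiagent Q-learning for Aloha-like spectrum access in cognitive radio systems,'' \emph{EURASIP J. Wireless Commun. Netw.}, article 876216, 2010.
\bibitem{CMS} R. Cominetti, E. Melo and S. Sorin, ``A payoff-based learning procedure and its application to traffic games,'' \emph{Games Econ. Behav.}, vol. 70, 2010.
\bibitem{Bravo} M. Bravo, ``An adjusted payoff-based procedure for normal form games,'' arXiv:1106.5596.
\bibitem{LC} D. S. Leslie and E. J. Collins, ``Individual Q-learning in normal form games,'' \emph{SIAM J. Control Optim.}, vol. 44, 2005.
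\bibitem{DBL} K. R. Duffy, C. Bordenave and D. J. Leith, ``Decentralized constraint satisfaction,'' arXiv:1103.3240.
\bibitem{CF} L. Cigler and B. Faltings, ``Decentralized anti-coordination through multi-agent learning,'' arXiv:1402.0583.
\bibitem{CL} A. Checco and D. J. Leith, ``Fast, responsive decentralised graph colouring,'' arXiv:1405.6987.
\bibitem{Galla} T. Galla, ``Intrinsic noise in game dynamical learning,'' arXiv:0910.4022.
\bibitem{RSDG} J. Realpe-Gomez, B. Szczesny, L. Dall'Asta and T. Galla, ``Fixation and escape times in stochastic game learning,'' arXiv:1102.0876.
\bibitem{CLM} P.-L. Cauvin, D. Legacci and P. Mertikopoulos, ``The impact of uncertainty on regularized learning in games,'' arXiv:2506.13286.
\bibitem{Flokas} L. Flokas, E. V. Vlatakis-Gkaragkounis, T. Lianeas, P. Mertikopoulos and G. Piliouras, ``No-regret learning and mixed Nash equilibria: They do not mix,'' in \emph{Proc. NeurIPS}, 2020.
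\bibitem{Geng} Y. Geng, X. Chen, W. Barfuss, L. Liu, X. Wang, S. Tang and F. Fu, ``Exploration stabilizes learning dynamics and promotes cooperation in stochastic games,'' arXiv:2601.07142.
\bibitem{Toth} B. T\'oth, ``The `true' self-avoiding walk with bond repulsion on $\mathbb Z$: Limit theorems,'' \emph{Ann. Probab.}, vol. 23, 1995.
\bibitem{Crooks} G. E. Crooks, ``Entropy production fluctuation theorem and the nonequilibrium work relation for free energy differences,'' \emph{Phys. Rev. E}, vol. 60, 1999.
\bibitem{SV} R. Sarin and F. Vahid, ``Payoff assessments without probabilities: A simple dynamic model of choice,'' \emph{Games Econ. Behav.}, vol. 28, 1999.
\bibitem{DM} J. Denrell and J. G. March, ``Adaptation as information restriction: The hot stove effect,'' \emph{Organization Science}, vol. 12, 2001.
\bibitem{Maurer} A. Maurer, ``Concentration inequalities for functions of independent variables,'' \emph{Random Struct. Algorithms}, vol. 29, 2006.
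\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart, ``On concentration of self-bounding functions,'' \emph{Electron. J. Probab.}, vol. 14, 2009.
\end{thebibliography}

\end{document}
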